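\documentclass[letterpaper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{A short proof of the bounds on neuron death and of their tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A randomly initialized ReLU network may be dead on all of its inputs. Rister and Rubin bounded the probability of avoiding this outcome from both sides, and argued that their bounds are tight in three regimes. We derive the bounds and their tightness from a single identity. The main simplification is that the ratio of the true probability to the lower bound never decreases with depth. For networks with zero biases, this reduces the longest part of the argument, tightness under an assumption on the output variance, to a few lines, and improves its conclusion to an equality. It also shows that the assumption fails for the usual Gaussian model. We therefore add a separate proof that, with zero biases, the lower bound is asymptotically tight on finite datasets without any variance assumption. With random biases we recover both bounds and the first two regimes in full, but the third only under a different variance condition.
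\end{abstract}

\begin{keyword}
ReLU networks \sep neuron death \sep random initialization \sep symmetry
\end{keyword}

\end{frontmatter}

\section{Introduction}

The width and depth of a neural network are chosen before training begins, and some choices leave training little chance of success. If every input is mapped to zero by some layer of rectified linear units (ReLUs), then no gradient reaches the first layer, and the network is called dead. It is useful to know the probability $P(n,k)$ that a random network of width $n$ and depth $k$ escapes this fate.

Several works have estimated this probability. Lu, Su and Karniadakis computed it for a single input and zero biases \cite{LuSu}. Lu, Shin, Su and Karniadakis obtained the corresponding lower bound for a set of inputs, and used layers with negative parameters to show that a network of fixed width eventually dies \cite{LuShin}. The main theorem of Rister and Rubin \cite{RR} is the inequality
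\begin{equation}
(1-2^{-n})^{k}\le P(n,k)\le(1-2^{-n^{2}-n})^{k-1},\label{eq:main}
\end{equation}
whose right side is tight for one layer as the input set fills $\R^n$, and whose left side is tight as the input set shrinks to a point. They also argue that the left side is tight as the network grows, subject to an assumption on the output variance.

In this work, we read these statements off one recursion. The two sign observations behind inequality \ref{eq:main} are those of \cite{LuShin,RR}, and there we only shorten the presentation. The real saving comes from keeping the lower bound in the form of a monotone ratio. For growing networks, the argument in \cite{RR} passes to a finite sample, splits each layer into three events, derives a second recursion, expands a product, takes a union bound and sums a geometric series. Monotonicity replaces all of these steps. What remains is one use of Chebyshev's inequality and one of Fubini's theorem, both of which already occur in \cite{RR}.

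This paper provides:
\begin{enumerate}
\item a short proof of inequality \ref{eq:main} and its two extreme cases, with random or zero biases,
\item a short proof of tightness under the variance assumption with zero biases, the setting of the experiments in \cite{RR}, and
\item for zero biases and finite datasets, a proof of tightness with no such assumption.
\end{enumerate}
The third item is a supplement, and the first two do not depend on it. Section \ref{sec:limits} describes two further asymptotic claims of \cite{RR} which we recover only in part.

\section{Preliminary definitions}

A \textbf{neuron} is a map $x\mapsto\max\{a\cdot x+b,0\}$ on $\R^n$, and $a\cdot x+b$ is its \textbf{response}. A \textbf{layer} $g_j(x)=\max\{W_jx+b_j,0\}$ consists of $n$ neurons, and a \textbf{network} is a composition $F_k=g_k\circ\dots\circ g_1$, with $F_0$ the identity. The weights are independent and identically distributed (IID), with an even density which may depend on $n$. The biases are either further independent draws from this density, or all zero. Our statements cover both conventions unless one is specified.

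The inputs form a nonempty set $S_0\subseteq\R^n$, from which the origin is excluded when the biases are zero. An input $x$ is \textbf{killed} by the first layer $j\ge1$ with $F_j(x)=0$. It is \textbf{dead} from that layer on, and \textbf{alive} before it. This agrees with \cite{RR}, where a point is dead from the first layer whose parameter Jacobian vanishes. The \textbf{living set} $L_k\subseteq S_0$ consists of the inputs alive at layer $k$. We put
\[
A_k=\{L_k\ne\emptyset\},\qquad P(n,k)=P(A_k),\qquad X_k=F_k(L_k).
\]
The event $A_k$ is a union of open sets of parameters, so it is measurable for any $S_0$.

For $X\subseteq\R^n$, let
\[
q(X)=P(a\cdot x+b\le0\text{ for all }x\in X)
\]
be the probability that one random neuron vanishes on $X$. A living network dies at layer $k$ exactly when all $n$ neurons of that layer vanish on $X_{k-1}$. These neurons are independent of each other and of the earlier layers, so
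\begin{equation}
P(n,k)=\E\left[\mathbf{1}_{A_{k-1}}\bigl(1-q(X_{k-1})^n\bigr)\right],\qquad P(n,0)=1.\label{eq:rec}
\end{equation}

\section{Upper bound}

For $k\ge2$ the set $X_{k-1}$ lies in the nonnegative orthant $\R^n_+$. A neuron with no positive parameter vanishes there, so $q(X_{k-1})\ge2^{-n-1}$. Equation \ref{eq:rec} gives
\[
P(n,k)\le(1-2^{-n^2-n})P(n,k-1),
\]
and iterating from $P(n,1)\le1$ proves the upper bound. With zero biases we have $q(X_{k-1})\ge2^{-n}$, which improves the exponent to $-n^2$.

\section{Lower bound}\label{sec:lower}

The response of a neuron at a fixed point has an even density, the point being nonzero if the biases are zero. Hence $q(X_{k-1})\le1/2$ on $A_{k-1}$, with equality when $X_{k-1}$ is a single point. Equation \ref{eq:rec} gives $P(n,k)\ge(1-2^{-n})P(n,k-1)$. In terms of $\ell(n,k)=(1-2^{-n})^k$, this reads
\begin{equation}
1\le\frac{P(n,1)}{\ell(n,1)}\le\frac{P(n,2)}{\ell(n,2)}\le\cdots,\label{eq:mono}
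\end{equation}
which completes the proof of inequality \ref{eq:main}. Equality holds throughout when $S_0$ is a single point. Thus each fixed input is alive at layer $k$ with probability $\ell(n,k)$.

\section{Tightness of the bounds}

We take the three regimes in turn: large input sets, small input sets, and large networks.

\subsection{Tightness of the upper bound for one layer}

\begin{theorem}
If the input sets $T_1\subseteq T_2\subseteq\cdots$ exhaust $\R^n$, then $P(n,1)$ increases to $1$.
\end{theorem}

\begin{proof}
The events $A_1$ for the sets $T_i$ increase to the event $A_1$ for $\R^n$, which has probability $1-q(\R^n)^n=1$.
\end{proof}

\subsection{Tightness of the lower bound for shrinking input sets}

\begin{theorem}
If the input sets $T_1\supseteq T_2\supseteq\cdots$ contain $x\ne0$ and their diameters tend to zero, then $P(n,k)$ decreases to $\ell(n,k)$.
\end{theorem}

\begin{proof}
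Almost surely, the responses at $x$ in the layer which kills it are nonzero, hence negative. By continuity, $T_i$ is dead at that layer for all large $i$. So up to a null set, the events $A_k$ decrease to the event that $x$ is alive at layer $k$.
\end{proof}

The diameter condition makes precise the phrase ``with limit $x$'' in \cite{RR}. It would not suffice to require $\bigcap_iT_i=\{x\}$, since $T_i=\{x\}\cup\{y:\|y\|\ge i\}$ gives $P(n,1)=1$ for every $i$.

\subsection{Tightness of the lower bound for growing networks}

Let the data follow a distribution $\mu$ on $S_0$. Define the output mean, the total variance and the expected normalized variance by
\[
\lambda_k=\int F_k\,d\mu,\qquad
\sigma_k^2=\int\|F_k-\lambda_k\|^2\,d\mu,\qquad
v_k=\E\left[\frac{\sigma_k^2}{\|\lambda_k\|^2}\,\middle|\,A_k\right].
\]
The hypothesis of \cite{RR}, which presupposes that these quotients are defined, is the following.

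\begin{assumption}\label{ass}
The sum $\Sigma(n)=\sum_{k=1}^\infty v_k$ is $o(2^n)$.
\end{assumption}

Let $\mathcal{P}(n,k)$ be the probability that at least one of $M$ IID samples from $\mu$ is alive at layer $k$. The claim to be proved is that $\mathcal{P}(n,k)/\ell(n,k)\to1$ along any path $n(k)\to\infty$.

\begin{theorem}\label{thm:var}
Let the biases be zero. If $\Sigma(n)$ is finite, then $\mathcal{P}(n,k)=P(n,k)=\ell(n,k)$ for every $k$. In particular, under assumption \ref{ass} this holds for all large $n$.
\end{theorem}

\begin{proof}
Dead inputs have $F_k=0$, so $\sigma_k^2\ge(1-\mu(L_k))\|\lambda_k\|^2$. By section \ref{sec:lower} and Fubini's theorem, $\E\mu(L_k)=\ell(n,k)$. Since $\mu(L_k)=0$ outside $A_k$,
\begin{equation}
v_k\ge1-\E[\mu(L_k)\mid A_k]=1-\frac{\ell(n,k)}{P(n,k)}.\label{eq:var}
\end{equation}
By inequality \ref{eq:mono}, the right side is nonnegative and nondecreasing in $k$. It is also summable, so it is identically zero. Finally, $\ell\le\mathcal{P}\le P$.
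\end{proof}

This finishes the short proof. It also reveals how restrictive the assumption is. With zero biases and Gaussian data on $S_0=\R^n\setminus\{0\}$ we have $P(n,1)=1$. Inequalities \ref{eq:mono} and \ref{eq:var} then give $v_k\ge2^{-n}$ for every $k$, so $\Sigma(n)=\infty$. This is consistent with the simulations in \cite{RR}, where the normalized variance did not decay exponentially, although the lower bound still appeared to be tight. Section \ref{sec:free} proves that it is.

\subsection{Limits of the argument}\label{sec:limits}

We do not prove that assumption \ref{ass} implies tightness when the biases are random. The argument in \cite{RR} does not establish this either. It asserts that a layer which kills either all or none of the data kills all of it with conditional probability $2^{-n}$. For two points, put $\delta=2^{-n}-q(\{x,y\})^n$. The conditional probability is then $(2^{-n}-\delta)/(1-2\delta)$, which differs from $2^{-n}$ whenever $n\ge2$ and $\delta>0$. What we can prove under both conventions is
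\begin{equation}
P(n,k)-\ell(n,k)=\sum_{j=1}^k\E\left[\mathbf{1}_{A_k}\,\mu(L_{j-1}\setminus L_j)\right]\le\sum_{j=1}^k\min\{2^{-n},v_j\}.\label{eq:bias}
\end{equation}
Indeed, the first sum telescopes. Its $j$th term is at most $\ell(n,j-1)-\ell(n,j)\le2^{-n}$. It is also at most $v_j$, because $A_k\subseteq A_j$ and $F_j=0$ on $L_{j-1}\setminus L_j$. Geometric decay of the variance is the motivation given in \cite{RR} for the assumption. If $v_j\le Cr^j$, with $C$ and $r<1$ independent of $n$, then inequality \ref{eq:bias} gives $P-\ell=O(n2^{-n})$.

It is also stated in \cite{RR} that $\ell(n(k),k)\to0$ implies $P(n(k),k)\to0$ for nondecreasing $n(k)$. For $M$ inputs this follows from the union bound $P\le M\ell$. We make no claim for general infinite input sets. There, the argument in \cite{RR} infers that $\mu(L_k)$ is eventually zero from the fact that it tends to zero, which does not follow.

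\section{Removing the variance assumption}\label{sec:free}

Throughout this section the biases are zero, so every layer commutes with multiplication by positive scalars.

\begin{theorem}\label{thm:free}
If $S_0$ has at most $M$ points, then for every depth $k$ and every even weight density,
\[
0\le P(n,k)-\ell(n,k)\le M\,\frac{4+2\ln n}{n}.
\]
\end{theorem}

Conditioning on the sample gives the same bound for $\mathcal{P}(n,k)$. Hence $\mathcal{P}-\ell\to0$ for fixed $M$ along every path $n(k)\to\infty$.

The idea is that a layer with one active neuron maps nearby inputs to a common ray, after which they die together. At a given input, such a layer is $n$ times as likely as a fatal one. This collapse to a ray is known, and is noted for instance in \cite{MP}. To apply it to distant inputs, we count zeros along the segment between them, in the spirit of Hanin and Rolnick \cite{HR}. The count uses sign changes and a masked linear network, a device we take from Hanin and Nica \cite{HN}.

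The theorem is trivial for $n=1$, so let $n\ge2$ and put $\rho=1-(n+1)2^{-n}$. Fix nonzero $x,y\in\R^n_+$, and let $z_t=(1-t)x+ty$ for $t\in[0,1]$. Call $t\in(0,1)$ a \textbf{cut} at layer $j$ if, at the input $z_t$,
\begin{enumerate}
\item in each layer before $j$, no response is zero and at least two are positive, and
\item in layer $j$, one response is zero and the rest are negative.
\end{enumerate}
Let $C_j$ be the number of cuts at layer $j$.

\begin{lemma}\label{lem:count}
We have $\E C_j\le n2^{-n}\rho^{j-1}$. Consequently, $\sum_{j>J}\E C_j\le\rho^J$ for every $J\ge0$.
\end{lemma}

\begin{proof}
Specify the neuron $l$ whose response is zero, and the diagonal $0$--$1$ matrices $D_1,\dots,D_{j-1}$ marking the positive responses. There are $n(2^n\rho)^{j-1}$ choices, so it suffices to show that each contributes at most $2^{-nj}$ to $\E C_j$. At a cut of the specified type, the responses of layer $i\le j$ are the entries of
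\[
u_i(t)=W_iD_{i-1}W_{i-1}\cdots D_1W_1z_t.
\]
Write the $l$th entry of $u_j(t)$ as $w\cdot z_t$. Since no $D_i$ is zero, induction on the layers shows that $w\cdot x$ and $w\cdot y$ are almost surely nonzero. So this entry vanishes in $(0,1)$ only on the event $R$ that they have opposite signs, and then at a single point $t^*$.

Negating a column of $W_1$ negates the corresponding entry of $w$. Given the absolute values of these entries, we may therefore treat their signs as independent fair coins. The events $w\cdot x>0$ and $w\cdot y>0$ each have conditional probability $1/2$, and they are increasing in the signs because $x,y\in\R^n_+$. Harris's inequality \cite{Harris} states that increasing events $U,V$ determined by independent coins satisfy $P(U\cap V)\ge P(U)P(V)$. Thus both numbers are positive with probability at least $1/4$, and likewise both negative. It follows that $P(R)\le1/2$.

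Now take diagonal sign matrices $Q_1,\dots,Q_j$, and let $Q_0=I$. The substitution $W_i\mapsto Q_iW_iQ_{i-1}$ preserves the distribution of the weights and replaces $u_i$ by $Q_iu_i$. It leaves $R$ and $t^*$ unchanged. Hence, on $R$, all strict sign patterns of the other $nj-1$ entries of $u_1(t^*),\dots,u_j(t^*)$ are equally likely. A cut of the specified type requires one particular pattern, so it has probability at most $2^{1-nj}P(R)\le2^{-nj}$.

The second claim follows by summing, since $n2^{-n}\le1-\rho$.
\end{proof}

Let $\tau$ be the first layer which kills some $z_t$. It is almost surely finite, since $\ell(n,k)\to0$ as $k\to\infty$. Let $K=\{t\in[0,1]:F_\tau(z_t)=0\}$, a nonempty closed set.

\begin{lemma}\label{lem:boundary}
Almost surely, every boundary point of $K$ relative to $[0,1]$ is a cut at layer $\tau$, and is not isolated in $K$.
\end{lemma}

\begin{proof}
Call $t$ a root of a neuron in layer $j$ if $F_{j-1}(z_t)\ne0$ and the response of the neuron at $z_t$ is zero. Draw the neurons one at a time, in order of their layers. The map $t\mapsto F_{j-1}(z_t)$ has finitely many affine pieces. On each piece where it is not identically zero, the new response almost surely vanishes at most once. So each neuron has finitely many roots. Moreover, a new neuron almost surely has no root in the finite set consisting of $0$, $1$ and all earlier roots.

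Let $t$ be a boundary point of $K$. The responses of layer $\tau$ at $z_t$ are nonpositive. They are not all negative, or else $t$ would be interior to $K$. Thus $t$ is a root, so $t\in(0,1)$, and all other responses at $z_t$ up to layer $\tau$ are nonzero. Each earlier layer has a positive response, by the choice of $\tau$. If one of them had exactly one, it would map all nearby $z_s$ to the same open ray, and again $t$ would be interior. Hence $t$ is a cut. Near $t$ the vanishing response is affine, so it is nonpositive on at least one side of $t$, and $K$ contains an interval on that side.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:free}]
Let $f$ be the supremum, over nonzero $x,y\in\R^n_+$, of the probability that $x$ is killed strictly before $y$. When this happens, $y$ survives layer $\tau$, so one of the following events occurs.
\begin{enumerate}
\item $0\in K$ and $1\notin K$. Then $x$ is killed by layer $\tau$, and $C_\tau\ge1$ by lemma \ref{lem:boundary}. For $J=\lceil2^n(\ln n)/n\rceil$, either $x$ is dead at layer $J$ or there is a cut beyond layer $J$. By lemma \ref{lem:count}, this event has probability at most
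\[
J2^{-n}+\rho^J\le\frac{\ln n}{n}+2^{-n}+\frac1n\le\frac{2+\ln n}{n}.
\]
\item $0\notin K$ and $1\notin K$. Then $\min K$ and $\max K$ are distinct cuts, by lemma \ref{lem:boundary}. The expected total number of cuts is at most $1$, so this event has probability at most $1/2$. On it, $F_\tau(x)$ and $F_\tau(y)$ are nonzero points of $\R^n_+$. Since $\tau$ is a stopping time, the later layers form a fresh random network. So $x$ goes on to be killed before $y$ with conditional probability at most $f$.
\end{enumerate}
Therefore $f\le(2+\ln n)/n+f/2$, that is, $f\le(4+2\ln n)/n$.

Finally, fix $x_1\in S_0$. The difference $P(n,k)-\ell(n,k)$ is the probability that $x_1$ is dead at layer $k$ while some other input is alive. The first layer kills $x_1$ with probability $2^{-n}$, and it maps every surviving input to a nonzero point of $\R^n_+$. By the union bound, the difference is at most $2^{-n}+(M-1)f$, which gives the claim.
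\end{proof}

\section{Conclusions}

Both bounds on neuron death are estimates of one number, the probability that a single neuron vanishes on the surviving data. This number never exceeds $1/2$, so the ratio of the survival probability to its lower bound can only grow with depth. With zero biases, tightness under the variance assumption follows at once, and a count along line segments removes the assumption for finite datasets. We leave open whether the lower bound is asymptotically tight in general for random biases, or for infinite input sets.

\end{document}
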